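\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EA}{\overline{\mathcal{A}}}
\newcommand{\R}{\overline{\mathcal{R}}}
\newcommand{\F}{\overline{F}}

\begin{document}

\title{A Pigeonhole Proof of Acceptance for Reinforcement Learning
with Soft Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Cai, Xiao, Li, and
Kan on reinforcement learning with soft linear temporal logic (LTL)
constraints. The theorem says that if the relaxed product Markov decision
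process (MDP) has an accepting run, then maximizing a suitably weighted
discounted return produces an accepting policy. Our proof takes place in
the automaton and rests on one geometric series and the pigeonhole
principle. It shows that every optimal policy is accepting with probability
one, under a single explicit inequality that involves neither the size nor
the transition probabilities of the MDP.
\end{abstract}

\section{INTRODUCTION}

Linear temporal logic (LTL) specifies robot missions that never terminate,
such as patrolling several rooms while avoiding obstacles \cite{Baier}.
When the robot is modeled by an unknown Markov decision process (MDP), one
can translate the mission into an automaton, reward its accepting states,
and apply reinforcement learning (RL). A mission may, however, be
infeasible in the actual workspace. Cai, Xiao, Li, and Kan \cite{Cai}
therefore work with a relaxed product MDP, where the agent may take any
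transition of the automaton and is charged for disagreeing with the
observed label. Their main result \cite[Thm.~2]{Cai} is that, for suitable
parameters, optimizing the discounted return yields a policy that meets the
acceptance condition.

\textbf{Related Works: }
The proof in \cite{Cai} follows a pattern due to Sadigh et al.\
\cite{Sadigh}. It decomposes the Markov chains of an optimal policy and of
an accepting policy into transient and recurrent classes, writes the
returns in block form, and compares them in two cases through estimates of
return probabilities. Hasanbeig et al.\ \cite{LCRL,Hasanbeig} and Oura et
al.\ \cite{Oura} also play finitely many rewards against infinitely many,
in the standard product and without violation costs. The closest statement,
\cite[Thm.~1]{Oura}, gives acceptance with positive probability. Other
guarantees modify the objective by letting the discount depend on the state
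or the transition \cite{Bozkurt,Hahn,Shao}. They do not cover the constant
discount and the penalties of \cite{Cai}.

Relaxed products with a distance between labels were used by Guo and
Dimarogonas \cite{Guo} and were carried over to MDPs in
\cite{CaiPeng,CaiOpt}, the latter showing that the relaxation provides an
accepting end component. We also borrow the classical fact that a B\"uchi
automaton accepts some word exactly when an accepting state on a cycle is
reachable \cite{Baier}.

\textbf{Contributions: }
(i) We replace the comparison of two Markov chains by a count in the
automaton. Suppose the automaton has $n$ states. Wherever an accepting
cycle is within reach, steering around it is worth more than $n$ rewards.
Conversely, a run that collects more than $n$ rewards repeats an accepting
state, so its first move kept such a cycle within reach.
(ii) This argument gives acceptance with probability one from the existence
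of a single accepting run.
(iii) The parameters are explicit, and the bound on the violation weight is
tight up to a factor $n/(n-1)$.
The proof of the theorem invokes no result of \cite{Cai} or of the other
works above.

\section{PRELIMINARIES}

\subsection{Probabilistic Labeled MDP}

\begin{defn}
A probabilistic labeled MDP (PL-MDP)
$\M=(S,A,p_S,(s_0,l_0),\Pi,p_L)$ has finite sets $S$, $A$, and $\Pi$ of
states, actions, and atomic propositions. It starts at $s_0$ with label
$l_0\subseteq\Pi$. Each state $s$ has a nonempty set $A(s)\subseteq A$ of
actions. Action $a\in A(s)$ leads to $s'$ with probability $p_S(s,a,s')$,
and the label $l'\subseteq\Pi$ is then observed with probability
$p_L(s',l')$.
\end{defn}

\subsection{LTL and Limit-Deterministic Generalized B\"uchi Automaton}

An LTL formula $\phi$ over $\Pi$ is represented by a limit-deterministic
generalized B\"uchi automaton (LDGBA) $\A$ \cite{Sickert}. We view $\A$ as
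a finite directed graph on a set $Q$, with an initial state $q_0$, edges
labeled by letters of $2^{\Pi}$ or by $\epsilon$, and accepting sets
$F_j\subseteq Q$ for $j\in I=\{1,\ldots,f\}$. An infinite path is accepting
if it visits each $F_j$ infinitely often. The words read along accepting
paths from $q_0$ are those that satisfy $\phi$. As usual, missing
transitions lead to a rejecting sink, so every state has an outgoing edge.
Limit determinism will not be needed.

\section{Problem Statement and Challenge}

Theorem~2 of \cite{Cai} assumes that some policy induces an accepting run
of the relaxed product, defined below. It concludes that any method that
maximizes the return finds an accepting policy, where the parameters are
chosen through inequalities arising in the proof. (No particular accepting
policy can be prescribed, since two of them may have different returns.) We
keep this hypothesis and take the conclusion in the almost-sure sense.

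\begin{problem}\label{prob}
Assuming that the relaxed product has an accepting run, give a range of
parameters in which every optimal policy generates an accepting run with
probability one.
\end{problem}

The difficulty is that a return ordinarily controls only an average over
runs. A policy with a high return might still risk a move after which
acceptance is impossible. We must exclude every such move.

\section{Automaton Analysis}

This section recalls the two constructions of \cite{Cai} and isolates the
one property of each that the proof uses.

\subsection{E-LDGBA}

The embedded LDGBA (E-LDGBA) carries a frontier $T$, which lists the
accepting sets still to be visited in the current round. Write
$J(q)=\{j\in I: q\in F_j\}$.

\begin{defn}\label{def:E}
The E-LDGBA $\EA$ has initial state $\overline q_0=(q_0,I)$. Each edge
$q\to q'$ of $\A$ gives edges $(q,T)\to(q',T')$ with the same label, where
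\[
T'=\begin{cases}
T\setminus J(q), & \text{if this set is nonempty},\\
I, & \text{otherwise (a \emph{refill})}.
\end{cases}
\]
The states of $\EA$ are the pairs reachable from $\overline q_0$, and $n$
is their number. The accepting sets are $\F_j=\{(q,T): j\in J(q)\cap T\}$,
and $\F=\bigcup_{j\in I}\F_j$.
\end{defn}

In \cite{Cai} a newly refilled frontier is written as $\emptyset$. The
Appendix treats this convention. The following lemma is a pathwise form of
\cite[Lem.~1]{Oura} and \cite[Lem.~3]{Cai}.

\begin{lem}\label{lem:frontier}
A path of $\EA$ that visits $\F$ infinitely often visits every $\F_j$
infinitely often.
\end{lem}

\begin{proof}
Each visit to $\F$ deletes an index from the frontier, so there are
infinitely many refills. From one refill to the next every index $j$ is
deleted, and this happens at a state of $\F_j$.
\end{proof}

\subsection{Relaxed Product MDP}

\begin{defn}\label{def:R}
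The relaxed product $\R$ has states $x=(s,l,\overline q)$, where $l$ is a
possible label of $s$ and $\overline q$ is a state of $\EA$. It starts at
$x_0=(s_0,l_0,\overline q_0)$. An action at $x$ is a pair $u=(a,e)$, where
$a\in A(s)$ and $e$ is \emph{any} edge $\overline q\to\overline q'$ of
$\EA$.
\begin{itemize}
\item If $e$ carries a letter, the next state is $x'=(s',l',\overline q')$
with probability $p_S(s,a,s')p_L(s',l')$. The violation cost $c(x,u,x')$ is
$p_L(s',l')$ times the Hamming distance from the current label to the
nearest letter that enables $\overline q\to\overline q'$.
\item If $e$ carries $\epsilon$, the next state is $(s,l,\overline q')$ and
the cost is zero.
\end{itemize}
A run is an infinite sequence of transitions, each of positive probability.
It visits $\F$ or $\F_j$ when its automaton component does, and it is
accepting if it visits every $\F_j$ infinitely often.
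\end{defn}

In \cite{Cai} an action names the edge by its label, which there has a
unique target. The essential property is immediate from the definition:
\begin{itemize}
\item[(D)] \emph{All successors of a state under a given action have the
same automaton component.}
\end{itemize}
About the cost we use only that $0\le c\le C$ for a constant $C$. One may
always take $C=|\Pi|$.

\section{Learning-Based Control Synthesis}

\subsection{Reward Design}

Fix an accepting reward $r>0$, a violation weight $\beta\ge0$, and a
discount factor $\gamma\in(0,1)$. As in \cite{Cai}, a transition from
$x=(s,l,\overline q)$ earns
\[
R(x,u,x')=r\,\mathbf 1[\overline q\in\F]-\beta\,c(x,u,x'),
\]
and a policy $\pi$ assigns an action to each state of $\R$. With $R_t$
denoting the amount earned at time $t$, the return from $x$ is
\[
U_\pi(x)=\mathbb E^{\pi}_{x}\Big[\sum_{t\ge0}\gamma^tR_t\Big].
\]
A policy $\pi^*$ is optimal if $U_{\pi^*}(x)\ge U_\pi(x)$ for all $\pi$ and
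$x$. The next theorem solves Problem~\ref{prob}.

\begin{thm}\label{thm:main}
Suppose that $\R$ has an accepting run from $x_0$, and let
\begin{equation}\label{eq:par}
\frac{\beta C}{r}+(n+1)(1-\gamma)<\frac1n .
\end{equation}
Then, under every optimal policy $\pi^*$, the run from $x_0$ is accepting
with probability one.
\end{thm}

\begin{proof}
Call a state of $\R$ \emph{live} if its automaton component can reach, in
$\EA$, a state $z\in\F$ that lies on a cycle. A run with more than $n$
visits to $\F$ visits some $z\in\F$ twice, so \emph{its first two states
are live}. In particular, $x_0$ is live.

\textbf{Step 1:} We show that
\begin{equation}\label{eq:value}
U_{\pi^*}(x)>nr\quad\text{for every live }x.
\end{equation}
Given $x$ and a corresponding $z$, let $\pi$ always choose the first edge
of a shortest nonempty path to $z$, if there is one, and make all other
choices arbitrarily. Such paths have at most $n$ edges, so every run of
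$\pi$ from $x$ makes its $k$th visit to $z$ by time $kn$. Using
$1-\gamma^n\le n(1-\gamma)$ and then \eqref{eq:par}, we get
\begin{align*}
U_{\pi^*}(x)\ge U_\pi(x)
&\ge r\sum_{k\ge1}\gamma^{kn}-\frac{\beta C}{1-\gamma}\\
&\ge\frac{r/n-\beta C}{1-\gamma}-r>nr .
\end{align*}

\textbf{Step 2:} Let $x$ be live. Since costs are nonnegative,
\eqref{eq:value} implies that some run of $\pi^*$ from $x$ visits $\F$ more
than $n$ times. The second state of this run is live. By (D), so is every
successor of $x$ under $\pi^*$.

Thus $\pi^*$ never leaves the live states, and from each of them it reaches
$\F$ with positive probability. As they are finite in number, there are $m$
and $p>0$ such that from each of them it reaches $\F$ within $m$ steps with
probability at least $p$. The probability of avoiding $\F$ from any given
time onward is then at most $(1-p)^k$ for all $k$, hence zero. So $\F$ is
almost surely visited infinitely often, and Lemma~\ref{lem:frontier}
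completes the proof.
\end{proof}

\subsection{Model-Free Choice of Parameters}

Condition \eqref{eq:par} can be met before learning begins, for example by
taking
\[
\beta=\frac{r}{2n|\Pi|},\qquad 1-\frac{1}{2n(n+1)}<\gamma<1 .
\]
Any method that outputs an optimal policy for these parameters outputs an
almost surely accepting one, whatever $\M$ is.

\begin{rem}
For hard constraints, no translation into discounted rewards preserves
optimality for all transition probabilities, even for reachability
\cite{Alur}. The relaxed product escapes this obstruction because the agent
controls the automaton. Accordingly, Theorem~\ref{thm:main}, like its
original, concerns acceptance in $\R$. It does not assert that the observed
labels satisfy $\phi$ or that the violation cost is the least possible.
\end{rem}

The inequalities in the appendix of \cite{Cai} depend on $\M$. On the
recurrent classes of a reference policy, they compare a lower estimate of
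the reward per step with an upper estimate of the penalty per step. They
may allow a larger $\beta$ than \eqref{eq:par} does, for instance when that
policy commits no violations. To cover such weights, we replace the
estimates by the exact mean reward
\[
g_\pi(x)=\lim_{N\to\infty}\frac1N\,\mathbb E^\pi_x\sum_{t<N}R_t
=\lim_{\gamma\uparrow1}(1-\gamma)U_\pi(x).
\]
In a finite Markov chain both limits exist and agree
\cite[Sec.~8.2]{Puterman}.

\begin{cor}\label{cor}
Suppose that $\R$ has an accepting run from $x_0$, and fix any $r>0$ and
$\beta\ge0$. For all $\gamma$ sufficiently close to $1$, every optimal
policy is accepting from $x_0$
\begin{enumerate}
\item with probability one, if $\max_\pi g_\pi(x)>0$ for every live $x$;
\item with positive probability, if $\max_\pi g_\pi(x_0)>0$.
\end{enumerate}
\end{cor}

\begin{proof}
If $g_\pi(x)>0$, then $U_\pi(x)\to\infty$ as $\gamma\uparrow1$. In case 1)
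this gives \eqref{eq:value}, and Step~2 applies unchanged. Case 2) is the
argument of \cite{Oura}. If a policy accepts with probability zero, then by
Lemma~\ref{lem:frontier} every rewarded state that it reaches is transient,
so its expected number of rewards is finite. There are finitely many such
policies, so their returns from $x_0$ have an upper bound independent of
$\gamma$. None of them is optimal for $\gamma$ near $1$.
\end{proof}

\section{Case Studies}

Two examples show that both $\beta$ and $\gamma$ must be restricted. In
each, $\Pi=\{\mathtt b\}$, $C=1$, and $\M$ has a single state, always
labeled $\emptyset$. Also $f=1$, so $\EA$ is a copy of $\A$.

\textbf{Case 1: }
Represent $\Box\Diamond\mathtt b$ by states $q_0,\ldots,q_{n-1}$, where
$n\ge2$ and $F_1=\{q_{n-1}\}$. For $i<n-1$, the letter $\{\mathtt b\}$
leads from $q_i$ to $q_{i+1}$ and the letter $\emptyset$ loops at $q_i$.
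Both letters lead from $q_{n-1}$ to $q_0$. Each reward is preceded by $n-1$
unit costs of its own. If $\beta\ge r/(n-1)$, every run that leaves $q_0$
therefore has negative return, and an optimal policy stays at $q_0$
forever. Hence the right side of \eqref{eq:par} cannot be replaced by any
number larger than $1/(n-1)$.

\textbf{Case 2: }
Represent the formula $\mathtt b$ by an automaton with two branches. If the
first letter is $\emptyset$, the path is $q_0q_1$ followed by a rejecting
sink. Otherwise it is $q_0q_2q_3q_3\ldots$. Let $F_1=\{q_1,q_3\}$. The
rejecting branch has return $\gamma r$, and the accepting branch has return
at most $\gamma^2r/(1-\gamma)$. For $\gamma<1/2$ an optimal policy rejects,
even when $\beta=0$.

\section{Conclusions}

In the relaxed product, the automaton moves as the agent chooses. This fact
reduces the acceptance guarantee of \cite{Cai} to showing that the optimal
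return at a live state exceeds $n$ rewards, after which the pigeonhole
principle keeps every optimal policy among the live states. The same
argument provides almost-sure acceptance and parameters that can be read
off the automaton.

\appendix[The Empty Frontier]

In \cite{Cai}, acceptance is tested before the frontier is updated, as it
is here, but the frontier is allowed to become empty. It stays empty until
the path meets a state $q$ with $J(q)\ne\emptyset$, and then becomes
$I\setminus J(q)$. Thus $\emptyset$ behaves like $I$, and
Definition~\ref{def:E} identifies the two. The only effect is that
$(q,\emptyset)$ counts as a member of $\F_j$ for $j\in J(q)$, which a
literal reading of \cite{Cai} would exclude.

Our proof also applies to the literal construction, with its own rewards
and its own number $n$ of states. Until Lemma~\ref{lem:frontier} is
invoked, it uses only that $\EA$ is a finite graph with a marked set $\F$.
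So $\F$ is almost surely visited infinitely often. Each visit deletes an
index, so the frontier is emptied and refilled infinitely often, and every
round visits every $F_j$. Hence the path almost surely satisfies the
acceptance condition of the LDGBA $\A$.

One cannot go further and require infinitely many visits to each literal
$\F_j$. For $f=1$ no path would be accepting, contrary to the equality of
languages stated in \cite[Lem.~1]{Cai}. For $f=2$ the theorem itself would
fail. Represent $\Box\Diamond\mathtt b\wedge\Box\Diamond\neg\mathtt b$ by
two states with $F_j=\{q_j\}$, where $\{\mathtt b\}$ always leads to $q_1$,
$\emptyset$ always leads to $q_2$, and $q_2$ is initial. Let $\M$ produce
the labels $\{\mathtt b\},\emptyset,\{\mathtt b\},\emptyset,\ldots$
deterministically. The path $(q_2q_1q_1q_2)^\omega$ visits both literal
sets infinitely often, so the hypothesis holds. The only path of zero cost
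is
\[
(q_2,I),\ (q_1,\{1\}),\ (q_2,\emptyset),\ (q_1,\{1\}),\
(q_2,\emptyset),\ \ldots
\]
It is rewarded at times $0,1,3,5,\ldots$. No path earns its $k$th reward
sooner, since every reward after the second needs an unrewarded refill
step. This path is therefore uniquely optimal for all $r,\beta>0$ and
$\gamma\in(0,1)$. It fulfills the task, yet it visits the literal $\F_2$
only once.

\end{document}
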